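# Points Stuck at a Strict Saddle Lie Near a Smooth Hypersurface

Claude

*Autonomous unpublished manuscript*

## Abstract

The starting points from which gradient descent fails to escape a strict saddle are known to form a thin set. We ask how curved this set is.

Let $f$ be $\ell$-smooth and $\rho$-Hessian Lipschitz, let the step size be at most $1/\ell$, and consider a saddle point with Hessian eigenvalue $-\gamma<0$. Take a ball of radius $R\le c\gamma/\rho$ around it, where $c$ is an absolute constant. Call a point of the ball stuck if gradient descent from it never gets more than $\rho R^3$ below the saddle value. We show that all stuck points lie within $R\exp(-(c\gamma/\rho R)^3)$ of one hypersurface of curvature $O(\rho/\gamma)$. No spectral gap is assumed, and no constant depends on the dimension or the condition number. The curvature is optimal up to a constant, and the error is optimal up to the constant in the exponent.

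The theorem also holds over a finite horizon, jointly in the starting point and a sequence of gradient errors of small total energy. In this form it applies to individual runs of `SVRG` whose errors meet that bound.

# Chapter 1. Introduction

## 1.1 Background

There are two standard descriptions of the points that gradient descent (`GD`) fails to carry away from a saddle. The stable manifold theorem [SFL87] places them on a manifold, but only in a neighborhood that shrinks with the gap in the Hessian spectrum. The two-point analysis of [JGN+17] needs no gap, but only bounds the width of the stuck region in one direction.

Wang [Wan18, Chapter 5] proposed a use for more precise geometry. If the stable manifold has small curvature, unbiased noise changes the expected height above it only at second order. For a saddle with eigenvalue $-\sqrt{\rho\epsilon}$, Conjecture 5.4 of that thesis posits that the manifold is $1/\sqrt\epsilon$-smooth.

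With no condition on the other eigenvalues this is false, because a weakly unstable direction can bend the manifold arbitrarily (Example 5.1). However, to certify that a point escapes, it is enough to show that it violates one equation satisfied by the stuck points. We therefore ask:

*Do all stuck points satisfy one smooth equation, whatever the rest of the spectrum is?*

## 1.2 Our Contributions

They do, up to an exponentially small error, and with the curvature that Wang predicted.

**Theorem 1.1** (Simplified Version of Theorem 3.1). *Let $f$ be $\ell$-smooth and $\rho$-Hessian Lipschitz, and let the step size be at most $1/\ell$. Suppose $\nabla f(0)=0$ and $\nabla^2f(0)\mathbf e=-\gamma\mathbf e$, where $\gamma>0$ and $\|\mathbf e\|=1$. For $R\le c\gamma/\rho$, the points of $\mathbb B(R)$ from which `GD` converges to $0$ lie within*
$$R\exp\big(-(c\gamma/\rho R)^3\big)$$
*of the graph of a function on $\mathbf e^\perp$ whose gradient is $O(\rho/\gamma)$-Lipschitz.*

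For $\gamma=\sqrt{\rho\epsilon}$ the curvature is $O(\sqrt{\rho/\epsilon})$. Theorem 3.4 shows that the error cannot be removed, even for trajectories that stay in the ball and converge to a non-degenerate saddle.

We give two consequences of the curvature bound: a second-order estimate for unbiased noise (Corollary 3.2), and an escape guarantee for random sign perturbations of the full radius $R$ (Corollary 3.3). We do not claim that the hypersurface is invariant, or that it gives a new running time for `SVRG`.

## 1.3 Related Works

Stable and center-stable manifolds are used to prove almost sure saddle avoidance in [LSJR16], and in more general recent forms in [MB26] and [QMMZ26]. These results are qualitative. The quantitative analyses of `GD` [JGN+17], `SGD` [FLZ19] and `SVRG` [GLWW19] couple two trajectories and bound a width.

| Approach | Spectral gap | Information about stuck points |
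|---|---|---|
| Stable manifold theorem | Radius and curvature bounds depend on it | Lie on a manifold |
| Two-point analysis | Not needed | Small width in one direction |
| **Our work** | Not needed | Lie near a graph of curvature $O(\rho/\gamma)$ |

The closest mathematical work concerns dissipative equations. Approximate inertial manifolds [DT94] need no gap, and approach an attractor exponentially fast as their dimension grows. Eden, Kalantarov and Zelik [EKZ13] show that exact manifolds can fail to exist without a gap. Our lower bound adapts to gradient maps their idea of passing a vector along a ladder of eigenvalues. Whitney extension is used to construct manifolds in [BC16] and [KZ21], under hyperbolicity or gap assumptions. We know of no earlier curvature bound for the stuck region that is free of both the gap and the dimension.

Our proof borrows logarithmic convexity from [AN67] and iteration with smoothing from Nash and Moser [Mos61]. Lemma 4.1 develops the observation in [Wan18, Section 4.5] that descent quickly undoes the increase in function value caused by a perturbation.

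# Chapter 2. Preliminaries

## 2.1 Notations

We write $\|\cdot\|$ for Euclidean and spectral norms, and $\mathbb B(R)$ for the closed ball of radius $R$ about $0$. The function $f:\mathbb R^d\to\mathbb R$ has an $\ell$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. For $0<\eta\le1/\ell$, let
$$F(x)=x-\eta\nabla f(x),\qquad A=DF(0).$$
The Jacobian $DF$ is symmetric, satisfies $0\preceq DF\preceq2I$, and is $\eta\rho$-Lipschitz.

Fix $\gamma>0$ and a unit vector $\mathbf e$ in the span of the eigenvectors of $\nabla^2f(0)$ with eigenvalues at most $-\gamma$. Put $\Gamma=\eta\gamma\le1$. The matrix $A$ is invertible on this span, and
$$\|A^{-t}\mathbf e\|\le(1+\Gamma)^{-t}\le e^{-\Gamma t/2}.$$

The letter $C$ denotes absolute constants that may change from line to line. The small absolute constant $c$ is chosen last, and no $C$ depends on it.

## 2.2 Definitions

Given $\iota\ge1$, set
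$$R=\frac{c\gamma}{\rho\,\iota^{1/3}},\qquad \mathscr F=\rho R^3,\qquad \kappa=\eta\rho R,$$
and fix any integer $T\ge8\iota/(c\eta\gamma)$. Note that $\kappa/\Gamma=\rho R/\gamma\le c$ and $\eta\mathscr F=\kappa R^2$.

**Definition 2.1.** An **input** is a vector $z=(x,\zeta)=(x,\zeta_0,\dots,\zeta_{T-1})\in\mathbb R^{d(T+1)}$. Its **trajectory** is
$$x_0=x,\qquad x_{t+1}=F(x_t)+\sqrt\kappa\,\zeta_t .$$
The set of **stuck inputs** is
$$\mathcal Z=\{z:\ \|z\|\le R,\ \ f(x_T)\ge f(0)-\mathscr F\}.$$

The slice $\zeta=0$ is the stuck region of `GD`. It contains every point of $\mathbb B(R)$ from which `GD` converges to $0$, since `GD` never increases $f$.

A run of `SVRG` has the form $x_{t+1}=F(x_t)-\eta g_t$, so it is the trajectory of an input with $\zeta_t=-\eta g_t/\sqrt\kappa$. The condition $\|\zeta\|\le R$ then reads $\eta\sum_t\|g_t\|^2\le\mathscr F$. This sum is the quantity that [Wan18, Lemma 4.4] bounds in expectation by the function value decrease.

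We identify $\mathbf e$ with the input $(\mathbf e,0)$, and write $z_1=\langle\mathbf e,z\rangle$ and $z_\perp=z-z_1\mathbf e$.

## 2.3 Two Extension Theorems

**Theorem 2.2** ([Kir34]). *A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.*

**Theorem 2.3** ([Wel73]; [ALM18, Theorem 3.4]). *Let $E$ be a subset of a Hilbert space $X$. Suppose $g:E\to\mathbb R$ and $G:E\to X$ satisfy, for all $x,y\in E$,*
$$|g(y)-g(x)-\langle G(x),y-x\rangle|\le M\|y-x\|^2,\qquad\|G(y)-G(x)\|\le M\|y-x\|.$$
*Then some $\phi:X\to\mathbb R$ with $5M$-Lipschitz gradient has $\phi=g$ and $\nabla\phi=G$ on $E$.*

These hypotheses imply condition $(W^{1,1})$ of [ALM18] with constant $5M$.

# Chapter 3. Main Result

## 3.1 A Smooth Equation for the Stuck Region

**Theorem 3.1** (Main Theorem). *There are absolute constants $K_0\ge1$ and $0<c\le1/(200K_0)$ with the following property. In the setting of Chapter 2, suppose $\|\nabla f(0)\|\le\rho R^2$, and let $K=K_0\rho/\gamma$. Then there is a function $\phi$ on the inputs orthogonal to $\mathbf e$ such that:*

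1. *$\nabla\phi$ is $K$-Lipschitz, and $\|\nabla\phi\|\le1/200$ on $\mathbb B(R)$;*
2. *$|z_1-\phi(z_\perp)|\le Re^{-\iota}$ for every $z\in\mathcal Z$.*

## 3.2 Consequences

Both corollaries assume the hypotheses of Theorem 3.1. Let $u(z)=z_1-\phi(z_\perp)$ be the height above the graph.

**Corollary 3.2.** *Fix $x\in\mathbb B(R)$. Let $\zeta$ be random, with $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2=\varsigma^2$. If $(x,\zeta)\in\mathcal Z$ with probability at least $1-p\ge1/2$, then*
$$|u(x,0)|\le Re^{-\iota}+K\varsigma^2+\sqrt p\,\varsigma .$$

*Proof.* Let $Y=\langle\nabla_\zeta u(x,0),\zeta\rangle$. Then $|u(x,\zeta)-u(x,0)-Y|\le K\|\zeta\|^2/2$. Average this over the event $E=\{(x,\zeta)\in\mathcal Z\}$, and use $|\mathbb E[Y1_E]|=|\mathbb E[Y1_{E^c}]|\le\sqrt p\,\varsigma/200$. ∎

So unbiased errors over an entire run thicken the set of surely stuck starting points only in proportion to their variance.

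**Corollary 3.3.** *Let $\iota\ge\log(4\sqrt d)$, and let $x$ be uniform on $\{\pm R/\sqrt d\}^d$. Then $f(F^T(x))<f(0)-\mathscr F$ with probability at least $1/12$.*

*Proof.* Let $h=R/\sqrt d$ and $\psi(x)=\phi(x_\perp,0)$. Flipping coordinate $i$ changes $\psi$ by at most $2h|\partial_i\psi(x)|+2Kh^2$. Since $KR\le1/200$, the Efron–Stein inequality gives
$$\operatorname{Var}\psi\le2h^2\,\mathbb E\|\nabla\psi\|^2+2dK^2h^4\le10^{-4}h^2.$$
Hence $|\psi-\mathbb E\psi|<h/8$ except with probability at most $0.0064$.

The variable $Y=\langle\mathbf e,x\rangle$ is symmetric, with $\mathbb EY^2=h^2$ and $\mathbb EY^4\le3h^4$. The Paley–Zygmund inequality gives $\Pr(|Y|\ge h/2)\ge3/16$, so $\Pr(|Y-\mathbb E\psi|\ge h/2)\ge3/32$. Therefore $|u(x,0)|>h/4\ge Re^{-\iota}$ with probability at least $3/32-0.0064>1/12$. ∎

A width bound alone cannot give this conclusion. If $\mathbf e$ is proportional to $(1,\dots,1)$, then all sign vectors but one form a set of width zero along $\mathbf e$.

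## 3.3 Optimality

Example 5.2 shows that curvature of order $\rho/\gamma$ is necessary. The error term is necessary as well.

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. For every integer $m\ge C$ and every $0<\eta\le1/4$, there is a $2$-smooth, $C$-Hessian Lipschitz function in dimension $O(m)$ such that:*

1. *$0$ is a non-degenerate saddle with smallest Hessian eigenvalue $-1$ and corresponding unit eigenvector $\mathbf e$;*
2. *there are two points whose `GD` trajectories stay in $\mathbb B(C/m)$ and converge to $0$;*
3. *for every $1$-Lipschitz $\phi$ on $\mathbf e^\perp\cap\mathbb B(C/m)$, one of these points has $|\langle\mathbf e,x\rangle-\phi(x_\perp)|\ge e^{-Cm^3}$.*

The radius $R=C/m$ corresponds to $\iota=\Theta(m^3)$, so this matches Theorem 3.1.

# Chapter 4. Proof of the Main Theorem

## 4.1 Proof Intuition

By Theorem 2.3, it suffices to find approximate normals to $\mathcal Z$ that depend on the point in a Lipschitz way. A normal comes from a decaying solution of the adjoint linearized iteration. A spectral gap would select such a solution canonically. Without a gap, we must make the selection ourselves.

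Stuck trajectories are short, so the Hessian changes little along them. This forces two stuck trajectories to separate slowly, at a rate that depends on their initial distance. We smooth the map from inputs to trajectories at a sequence of scales, and correct the adjoint solution at each scale by least squares. Each correction loses some decay rate and increases the Lipschitz constant. Both losses are summable.

Let $J\ge1$ be the least integer with $8^J\ge\iota$. For $0\le k\le J$, put
$$r_k=Re^{-8^k},\qquad\omega_k=2^k\kappa,\qquad T_k=\lceil4^k/\kappa\rceil .$$
Since $2^J\le2\iota^{1/3}$, we have $\omega_k\le2c\Gamma$ and $T_k\le2\cdot4^k/\kappa\le T$. Let $t_0=\lfloor1/(16\kappa)\rfloor$.

A path $\xi=(\xi_t)_{t\ge0}$ in $\mathbb R^d$ is **$k$-short** if
$$\|\xi_t\|\le2R\ \text{ for }t\le t_0,\qquad\sum_{t\ge t_0}\|\xi_{t+1}-\xi_t\|\le40\cdot2^kR .$$
These conditions are closed and convex. To **truncate** a path at $\tau$ is to set it to zero for $t\ge\tau$.

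## 4.2 Some Key Lemmas

### 4.2.1 Bounding Length by Function Value

**Lemma 4.1.** *If $z\in\mathcal Z$, then $\|x_t\|\le13Re^{\kappa t}$ for $t\le T$. The trajectory truncated at any $\tau\le T_k$ is $k$-short.*

*Proof.* Let $f_t=f(x_t)-f(0)$ and $\beta_t=\sqrt\kappa\,\zeta_t$, so that $\sum\|\beta_t\|^2\le\kappa R^2$. Smoothness gives
$$f_{t+1}\le f_t-\tfrac\eta2\|\nabla f(x_t)\|^2+\tfrac1{2\eta}\|\beta_t\|^2 .$$
Thus $f_t$ rises by at most $\mathscr F/2$ over any time interval, and so $f_t\ge-\frac32\mathscr F$ for all $t\le T$. The same inequality gives
$$\|x_{t+1}-x_t\|^2\le4\eta(f_t-f_{t+1})+4\|\beta_t\|^2.\tag{1}$$

Suppose $\|x_t\|\le2R$. The trapezoid rule on the segment $[0,x_t]$ gives
$$\langle\nabla f(x_t),x_t\rangle\ge2f_t-\|\nabla f(0)\|\|x_t\|-\tfrac\rho6\|x_t\|^3\ge2f_t-\tfrac{10}3\mathscr F .$$
Together with (1), this yields
$$\|x_{t+1}\|^2-\|x_t\|^2\le-4\eta f_{t+1}+7\kappa R^2+4R\|\beta_t\|+4\|\beta_t\|^2 .$$
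If $t\le t_0$ and all earlier iterates lie in $\mathbb B(2R)$, summing and using Cauchy–Schwarz gives
$$\|x_t\|^2+4\eta\sum_{j=1}^tf_j\le\big(1+\tfrac7{16}+1+4\kappa\big)R^2\le3R^2.\tag{2}$$
Since $f_j\ge-\frac32\mathscr F$, we get $\|x_t\|\le2R$. By induction, this bound and (2) hold for all $t\le t_0$.

Now use (2) at $t=t_0\ge1/(32\kappa)$, with $f_j\ge f_{t_0}-\mathscr F/2$. This gives $f_{t_0}\le25\mathscr F$. Summing (1) then gives $\sum_{t_0\le t<T}\|x_{t+1}-x_t\|^2\le121\kappa R^2$. So the length of the trajectory between times $t_0$ and $t$ is at most $11R\sqrt{\kappa t}$.

The first claim follows. For the second, the length after $t_0$, including the jump to zero, is at most $2R+22R\sqrt{\kappa T_k}\le40\cdot2^kR$. ∎

### 4.2.2 Bounding a Sequence by Its Endpoints and Residuals

Given matrices $A_t$ and a sequence $v=(v_0,\dots,v_\tau)$, define
$$\mathcal Dv=\big(v_0,\ v_\tau,\ (v_{t+1}-A_tv_t)_{t<\tau}\big),$$
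$$|\mathcal Dv|_\nu^2=\|v_0\|^2+e^{-2\nu\tau}\|v_\tau\|^2+\kappa^{-1}\sum_{t<\tau}e^{-2\nu t}\|v_{t+1}-A_tv_t\|^2 .$$
The next lemma replaces the spectral gap. It holds for every rate $\nu\ge0$, even if $e^\nu$ is an eigenvalue of $A$.

**Lemma 4.2.** *Let $\xi,\xi'$ be $k$-short, and let $A_t=\int_0^1DF((1-\theta)\xi_t+\theta\xi'_t)\,d\theta$. There is an absolute constant $C_1\ge1$ such that, for all $\tau\ge1$, $\nu\ge0$ and $v$,*
$$\|v_t\|\le Ce^{(\nu+C_1\omega_k)t}\,|\mathcal Dv|_\nu\qquad(0\le t\le\tau).$$

*Proof.* Write $\omega=\omega_k$, and normalize $|\mathcal Dv|_\nu=1$. Let $\hat A_t=A_{\max(t,t_0)}$ and $\delta_t=\|\hat A_t-\hat A_{t-1}\|$. Shortness gives
$$\sum_t\delta_t\le40\omega,\qquad\|A_t-A\|\le42\omega,\qquad\|A_t-\hat A_t\|\le4\kappa\,1_{t<t_0}.$$

*Reweighting.* Put $\lambda_t=\exp(\nu+4\sum_{j>t}\delta_j)\in[e^\nu,e^{\nu+160\omega}]$ and $\bar v_t=v_t/(\lambda_0\cdots\lambda_{t-1})$. Then $\|\bar v_0\|,\|\bar v_\tau\|\le1$, and the residuals $\bar v_{t+1}-\lambda_t^{-1}A_t\bar v_t$ have $\ell^2$ norm at most $\sqrt\omega$. It suffices to prove $\|\bar v_t\|\le Ce^{\omega t}$.

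*Boundary values.* Let $M=e^{-\nu}A$, so that $\|\lambda_t^{-1}A_t-M\|\le C\omega$. Let $P$ project onto the eigenvectors of $M$ with eigenvalues at most $1$. Define
$$y_t=e^{-\omega t}M^tP\bar v_0+e^{-\omega(\tau-t)}M^{t-\tau}(I-P)\bar v_\tau,\qquad w=\bar v-y,$$
where negative powers are taken on the range of $I-P$. With $a_t=e^{-\omega t}+e^{-\omega(\tau-t)}$, we have
$$\|y_t\|\le a_t,\qquad\|y_{t+1}-My_t\|\le C\omega a_t,\qquad\sum a_t^2\le C/\omega.$$
So the residuals $w_{t+1}-\lambda_t^{-1}A_tw_t$ have $\ell^2$ norm at most $C\sqrt\omega$. Also $Pw_0=0$, $(I-P)w_\tau=0$, and $\|w_0\|,\|w_\tau\|\le3$.

*Energy estimate.* Put
$$\Delta_t=w_{t+1}-w_t,\qquad D^2=\sum\|\Delta_t\|^2,\qquad G_t=I-\lambda_t^{-1}\hat A_t\preceq I,\qquad g_t=\Delta_t+G_tw_t.$$
Since $\|w_t\|\le3+\sqrt t\,D$,
$$\|g\|_2\le C\sqrt\omega+4\kappa\sqrt{t_0}\,(3+\sqrt{t_0}\,D)\le C\sqrt\omega+D/4.\tag{3}$$
Summation by parts and $G_t\preceq I$ give
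$$2\sum\langle g_t,\Delta_t\rangle\ge D^2+\langle G_{\tau-1}w_\tau,w_\tau\rangle-\langle G_0w_0,w_0\rangle+\sum_{t=1}^{\tau-1}\langle(G_{t-1}-G_t)w_t,w_t\rangle .$$
The two boundary terms contribute at least $-C\omega$, because $\|G_t-(I-M)\|\le C\omega$, $w_\tau\in\operatorname{ran}P$ and $w_0\in\ker P$. For the last sum, $\lambda_{t-1}=e^{4\delta_t}\lambda_t\ge1$ gives
$$G_{t-1}-G_t\succeq(1-e^{-4\delta_t})(I-G_t)-\delta_tI\succeq\delta_t(I-2G_t)\succeq-\delta_tG_t^2 .$$
As $G_tw_t=g_t-\Delta_t$, we obtain
$$D^2\le2D\|g\|_2+C\omega+40\omega(D+\|g\|_2)^2 .$$
By (3) and $\omega\le2c$, this forces $D^2\le C\omega$. Hence $\|\bar v_t\|\le5+C\sqrt{\omega t}\le Ce^{\omega t}$. ∎

### 4.2.3 Bounding the Separation of Stuck Trajectories

**Lemma 4.3.** *There is an absolute constant $C_2\ge1$ such that, for $z,z'\in\mathcal Z$, $0\le k\le J$ and $t\le T$,*
$$\|x_t-x_t'\|\le Ce^{C_2\omega_kt}\max(\|z-z'\|,r_k).$$

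*Proof.* For $t\ge T_k$ we have $\omega_kt\ge8^k$, so Lemma 4.1 gives $\|x_t-x'_t\|\le26r_ke^{2\omega_kt}$.

For $t\le T_k$, apply Lemma 4.2 to $v_t=x_t-x_t'$, using the trajectories truncated at $\tau=T_k$ and the rate $\nu=2\omega_k$. The residuals are $\sqrt\kappa(\zeta_t-\zeta_t')$, so $|\mathcal Dv|_\nu\le\|z-z'\|+26r_k$. ∎

## 4.3 Smoothing the Trajectories

If $\mathcal Z$ is empty, take $\phi=0$. Otherwise let $S$ be a maximal $r_J$-separated subset of $\mathcal Z$. Set
$$\alpha=\frac1{8(C_1+C_2+1)},\qquad\tau_k=\Big\lceil\frac{\alpha4^k}\kappa\Big\rceil,\qquad N=\tau_J,\qquad\mu_k=\Big(C_2+2+\frac1\alpha\Big)\omega_k .$$
We measure paths in two ways:
$$\|\xi\|_{(k)}^2=\omega_k\sum_{t<N}e^{-2(C_2+1)\omega_kt}\|\xi_t\|^2,\qquad[\xi]_k^2=\omega_k\sum_{t<N}e^{-2\mu_kt}\|\xi_t\|^2 .$$
Note that $[\xi]_k\le\|\xi\|_{(k)}$ and $[\xi]_k\le\sqrt2\,[\xi]_{k-1}$.

**Lemma 4.4.** *For $0\le k\le J$ there is a map $z\mapsto\xi^k(z)$ on $S$ such that:*

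1. *$\xi^k(z)$ is $k$-short and vanishes for $t\ge\tau_k$;*
2. *$\|\xi^k(z)-\xi^k(z')\|_{(k)}\le C\|z-z'\|$;*
3. *$[\xi^k(z)-(x_t)_t]_k\le Cr_k$;*
4. *$\xi^0=0$, and $\xi^J_t(z)=x_t$ for $t<N$.*

*Proof.* For $k=0$, item 3 follows from Lemma 4.1, and the other items are immediate.

For $k\ge1$, let $\bar x(z)$ be the trajectory truncated at $\tau_k$. It is $k$-short, and Lemma 4.3 gives
$$\|\bar x(z)-\bar x(z')\|_{(k)}\le C\max(\|z-z'\|,r_k).$$
So $\bar x$ is $C$-Lipschitz on a maximal $r_k$-separated subset $S_k\subseteq S$. Extend it to $S$ by Theorem 2.2, as a map into the Hilbert space of paths that vanish for $t\ge\tau_k$. Then project onto the convex set of $k$-short paths in that space, and call the result $\xi^k$.

Items 1 and 2 hold by construction, and item 4 holds because $S_J=S$. Comparing with a nearest point of $S_k$ gives $\|\xi^k(z)-\bar x(z)\|_{(k)}\le Cr_k$. For $t\ge\tau_k$, Lemma 4.1 gives $\|x_t\|\le13r_ke^{(1+1/\alpha)\omega_kt}$. These two bounds prove item 3. ∎

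## 4.4 Selecting Lipschitz Multipliers

From now on the horizon is $N$. Let $\mathcal D_z^k$ be the operator $\mathcal D$ with $A_t=DF(\xi^k_t(z))$. Its adjoint maps **multipliers** $\pi=(\pi^{\rm in},\pi^{\rm out},(\pi_t)_{t<N})$ to **sources** $\sigma=(\sigma_t)_{t\le N}$. We use the norms
$$\|\pi\|_\nu^2=\|\pi^{\rm in}\|^2+e^{2\nu N}\|\pi^{\rm out}\|^2+\kappa\sum_te^{2\nu t}\|\pi_t\|^2,\qquad\|\sigma\|_{1,\nu}=\sum_te^{\nu t}\|\sigma_t\| .$$
The first is dual to $|\cdot|_\nu$.

**Lemma 4.5.** *Fix $\nu\ge0$. Let $Q_z^k\sigma$ be the solution of $(\mathcal D_z^k)^*\pi=\sigma$ with the least $\|\pi\|_\nu$. Then $Q_z^k$ is linear, and*
$$\|Q_z^k\sigma\|_\nu\le C\|\sigma\|_{1,\nu+C_1\omega_k}.$$
*The map $Q^0_z$ does not depend on $z$. For $k\ge1$,*
$$\|(Q_z^k-Q_{z'}^k)\sigma\|_\nu\le C\,\frac{\|z-z'\|}{r_{k-1}}\,\|\sigma\|_{1,\nu+C_1\omega_k}.$$

*Proof.* Absorb the weights of $|\cdot|_\nu$ into $\mathcal D_z^k$ and $\mathcal D_{z'}^k$. This gives injective matrices $L$ and $L'$. In these coordinates $Q_z^k=(L^+)^*$, where $L^+=(L^*L)^{-1}L^*$.

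For a unit vector $a$, the sequence $v=L^+a$ has $\|Lv\|\le1$. So Lemma 4.2 bounds $\langle(L^+)^*\sigma,a\rangle=\langle\sigma,v\rangle$ as claimed. The statement about $Q^0_z$ holds because $\xi^0=0$.

For $k\ge1$, the two operators differ only at times $t<\tau_k$, where $\omega_kt\le\alpha8^k$. Lemma 4.2 and item 2 of Lemma 4.4 give $\|(L'-L)v\|\le\Theta\min(\|Lv\|,\|L'v\|)$, with
$$\Theta=C\frac{\eta\rho}{\sqrt{\kappa\omega_k}}\,e^{(C_1+C_2+1)\alpha8^k}\|z-z'\|\le C\frac{\|z-z'\|}{r_{k-1}} .$$
Now use the standard pseudoinverse identity
$$L'^+-L^+=-L'^+\big[(L'-L)L^+\big]+L'^+\big[(L'-L)L'^+\big]^*(I-LL^+).$$
Both bracketed matrices have norm at most $\Theta$. Taking adjoints gives $\|(Q_{z'}^k-Q_z^k)\sigma\|_\nu\le2\Theta\|Q_{z'}^k\sigma\|_\nu$. ∎

The source that we need is
$$\sigma_t(z)=-(DF(x_t)-A)A^{-t-1}\mathbf e\quad(t<N),\qquad\sigma_N(z)=0.$$

**Lemma 4.6.** *There are multipliers $\pi(z)$, for $z\in S$, such that $(\mathcal D_z^J)^*\pi(z)=\sigma(z)$ and*
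$$\|\pi(z)\|_{\Gamma/8}\le C\frac\rho\gamma R,\qquad\|\pi(z)-\pi(z')\|_{\Gamma/8}\le C\frac\rho\gamma\|z-z'\| .$$

*Proof.* Say that a map on $S$ has *size* at most $B$ if it is bounded by $BR$ and is $B$-Lipschitz. Put $\nu_0=\Gamma/4$ and $\nu_k=\nu_{k-1}-\mu_k-C_1\omega_k$. The total loss is at most $C\omega_J\le Cc\Gamma$, so $\nu_J\ge\Gamma/8$. At level $k$ we use Lemma 4.5 with $\nu=\nu_k$.

We have $\|A^{-t-1}\mathbf e\|\le e^{-\Gamma t/2}$. By Lemma 4.1, and by Lemma 4.3 with $k=J$, the size of $\sigma$ in $\|\cdot\|_{1,\nu_0+C_1\omega_0}$ is at most
$$C\eta\rho\sum_te^{-\Gamma t/8}\le C\rho/\gamma .$$
Hence $\pi^0(z)=Q^0\sigma(z)$ has size $B_0\le C\rho/\gamma$ in $\|\cdot\|_{\nu_0}$.

Suppose $\pi^{k-1}$ solves $(\mathcal D_z^{k-1})^*\pi^{k-1}(z)=\sigma(z)$ and has size $B_{k-1}$ in $\|\cdot\|_{\nu_{k-1}}$. Define $\varrho_N=0$ and
$$\varrho_t(z)=\big(DF(\xi_t^k(z))-DF(\xi_t^{k-1}(z))\big)\pi_t^{k-1}(z),\qquad\pi^k(z)=\pi^{k-1}(z)+Q_z^k\varrho(z).$$
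Then $(\mathcal D_z^k)^*\pi^k(z)=\sigma(z)$.

For any path $\xi$ and multiplier $\pi$, Cauchy–Schwarz gives
$$\eta\rho\sum_{t<N}e^{(\nu_{k-1}-\mu_k)t}\|\xi_t\|\|\pi_t\|\le\frac{2^{-k/2}}R\,[\xi]_k\,\|\pi\|_{\nu_{k-1}}.\tag{4}$$
By Lemma 4.4, $[\xi^k(z)-\xi^{k-1}(z)]_k\le Cr_{k-1}$, and both $\xi^k$ and $\xi^{k-1}$ are $C$-Lipschitz in $[\cdot]_k$. Apply (4) to $\varrho(z)$, and to $\varrho(z)-\varrho(z')$ by varying one factor at a time. In the norm $\|\cdot\|_{1,\nu_k+C_1\omega_k}$ we obtain
$$\|\varrho(z)\|\le C2^{-k/2}B_{k-1}r_{k-1},\qquad\|\varrho(z)-\varrho(z')\|\le C2^{-k/2}B_{k-1}\|z-z'\|.$$

The factor $r_{k-1}$ in the first bound cancels the factor $1/r_{k-1}$ in Lemma 4.5. So $z\mapsto Q_z^k\varrho(z)$ has size at most $C2^{-k/2}B_{k-1}$, and
$$B_k\le(1+C2^{-k/2})B_{k-1}.$$
The infinite product of these factors converges. Take $\pi=\pi^J$. ∎

## 4.5 Proof of Main Theorem (Theorem 3.1)

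Fix $z\in S$ and $z'\in\mathcal Z$. Let $\pi=\pi(z)$, $v_t=x_t'-x_t$ and $s=\max(\|z'-z\|,r_J)$. Lemma 4.3 gives $\|v_t\|\le Cse^{\Gamma t/32}$. Taylor's theorem gives
$$q_t:=v_{t+1}-DF(x_t)v_t=\sqrt\kappa(\zeta'_t-\zeta_t)+h_t,\qquad\|h_t\|\le C\eta\rho s^2e^{\Gamma t/16}.$$
By the definition of $\sigma$,
$$\langle A^{-t-1}\mathbf e,v_{t+1}\rangle-\langle A^{-t}\mathbf e,v_t\rangle=\langle A^{-t-1}\mathbf e,q_t\rangle-\langle\sigma_t(z),v_t\rangle .$$
Sum over $t<N$ and use $\langle\sigma(z),v\rangle=\langle\pi,\mathcal D_z^Jv\rangle$. This gives
$$\langle\mathbf e,v_0\rangle=\langle\pi^{\rm in},v_0\rangle+\sum_{t<N}\langle\pi_t-A^{-t-1}\mathbf e,\,q_t\rangle+\langle\pi^{\rm out}+A^{-N}\mathbf e,\,v_N\rangle.\tag{5}$$

Define the input vector
$$p(z)=\Big(\pi^{\rm in},\ \big(\sqrt\kappa(\pi_t-A^{-t-1}\mathbf e)\big)_{t<N},\ 0,\dots,0\Big).$$
By Lemma 4.6, $p$ is $C\rho/\gamma$-Lipschitz and $\|p\|\le C\sqrt{\kappa/\Gamma}\le C\sqrt c$. The right side of (5) equals $\langle p(z),z'-z\rangle$ plus two errors.

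The first error comes from the $h_t$. Since $\|\pi\|_{\Gamma/8}\le C\kappa/\Gamma$, Cauchy–Schwarz bounds it by
$$C\eta\rho s^2\Big(\frac1\Gamma+\frac\kappa\Gamma\cdot\frac1{\sqrt{\kappa\Gamma}}\Big)\le C\frac\rho\gamma s^2 .$$

The second error is the terminal term, which is at most $Cse^{-\Gamma N/16}$. Let $X=\gamma/(\rho R)\ge2^{J-1}/c$, so that $\Gamma N\ge\alpha4^JX$. For small $c$, the quantity $\alpha4^JX/32$ exceeds both $8^J$ and $\log X$. Hence
$$e^{-\Gamma N/16}\le e^{-8^J}/X=(\rho/\gamma)\,r_J .$$

We have shown that $|\langle\mathbf e-p(z),z'-z\rangle|\le C(\rho/\gamma)s^2$. Let $G(z)=p(z)_\perp/(1-p(z)_1)$. Then $G$ is $C\rho/\gamma$-Lipschitz, $\|G\|\le C\sqrt c$, and
$$|z_1'-z_1-\langle G(z),z'_\perp-z_\perp\rangle|\le C\frac\rho\gamma\max(\|z'-z\|,r_J)^2.\tag{6}$$

For distinct $z,z'\in S$, the maximum in (6) equals $\|z'-z\|\le2R$. So $|z_1'-z_1|\le C\sqrt c\,\|z'-z\|$, which implies $\|z'-z\|\le2\|z'_\perp-z_\perp\|$. Therefore the data $z_\perp\mapsto(z_1,G(z))$ on the projection of $S$ are well defined and satisfy the hypotheses of Theorem 2.3.

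We obtain $\phi$ with $K_0\rho/\gamma$-Lipschitz gradient, where $K_0$ does not depend on $c$. On $\mathbb B(R)$ we have $\|\nabla\phi\|\le C\sqrt c+2K_0c\le1/200$.

Finally, every $z'\in\mathcal Z$ is within $r_J$ of some $z\in S$. By (6) and the Taylor expansion of $\phi$ at $z_\perp$,
$$|z_1'-\phi(z'_\perp)|\le C\frac\rho\gamma r_J^2\le Cc\,r_J\le Re^{-\iota}.\qquad∎$$

# Chapter 5. Lower Bounds

## 5.1 Two Examples

In both examples we multiply $f$ by a fixed cutoff that equals $1$ near $0$. Then $\ell$ and $\rho$ are absolute constants, and $\gamma=1$. Rescaling gives other values of $\gamma$ and $\rho$.

**Example 5.1** (The full stable manifold has no such curvature bound). For $0<\mu<1$, let
$$f(w,a,b)=-\tfrac12w^2-\tfrac\mu2a^2+\tfrac\mu2b^2+ab^2.$$
The saddle is hyperbolic, and its local stable manifold has the form $w=0$, $a=kb^2+o(b^2)$. Invariance under $F$ gives $(1+\eta\mu)k-\eta=k(1-\eta\mu)^2$. Hence $k\ge1/(3\mu)$, which is unbounded as $\mu\to0$.

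**Example 5.2** (Curvature $\rho/\gamma$ is needed). Let $f(w,y)=-\frac12(w-y^2)^2$. Near $0$, every point of the parabola $w=y^2$ is stationary with value $0$, so it is stuck. Suppose $\phi'$ is $K$-Lipschitz and $|\phi(y)-y^2|\le Re^{-\iota}$ at $y=0,\pm R/2$. Taking a second difference gives $K\ge2-16e^{-\iota}/R$, which is at least $1$ for large $\iota$.

## 5.2 Proof of Theorem 3.4

Let $r=1/m$ and $x=(w,y)$. The variable $w$ moves slowly along a long curve. As it moves, it changes the Hessian in $y$ so that the most unstable direction is carried to a stable one.

**The curve.** Take orthonormal vectors $b_1,\dots,b_{m+5}$, and round the corners of the polygon with vertices $-2b_1,2b_1,2b_2,2b_3,\dots$. This gives a smooth unit-speed curve $q$ on $[-2,m+4]$ such that:

- $q$ and its first five derivatives are bounded by $C$;
- $q(\theta)=\theta b_1$ for $\theta\le1$;
- $\|q(\theta)-q(\theta')\|\ge\min(|\theta-\theta'|,1)/C$.

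In the $1/C$-neighborhood of $q([-1,m+3])$, let $\vartheta(w)$ be the parameter of the nearest point of the curve. The implicit function theorem for the scalar equation $\langle w-q(\theta),q'(\theta)\rangle=0$ bounds the first three derivatives of $\vartheta$ by $C$, in any dimension. Let $\chi$ be a product of cutoffs in $\vartheta$ and $\|w-q(\vartheta)\|^2$ with bounded derivatives. Choose it to be supported in this neighborhood and equal to $1$ near $q([0,m+2])$.

Fix a smooth nondecreasing $\beta$ with $\beta(\theta)=\theta$ for $\theta\le1/2$, $\beta(\theta)=1$ for $\theta\ge2$, and $\beta(\theta)\le\theta$ throughout. Define
$$\Phi(\theta)=\theta-\eta r^2\beta(\theta),\qquad V(\theta)=\frac{q(\theta)-q(\Phi(\theta))}{\eta r^2},$$
$$h(w)=\chi(w)\Big[r\int_0^{\vartheta}\langle V,q'\rangle\,d\theta+r\langle V(\vartheta),w-q(\vartheta)\rangle+\tfrac12\|w-q(\vartheta)\|^2\Big].$$
The function $V$ and its first three derivatives are bounded by $C$, and $rm=1$. So the first three derivatives of $h$ are bounded by $C$. Differentiating gives $\nabla h(q(\theta))=rV(\theta)$ for $0\le\theta\le m+2$. On $\mathbb B(1/C)$, the function $h$ is a positive definite quadratic form.

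**The ladder.** On $\mathbb R^{m+1}$, with basis $e_1,\dots,e_{m+1}$, let $\Lambda$ be diagonal with entries
$$\lambda_i=-1+\frac{i-1}{m-1/2}.$$
Consecutive entries differ by between $r$ and $2r$, and $\lambda_m<0<\lambda_{m+1}$.

For $1\le i\le m$, let $I_i=[m+2-i,\,m+3-i]$. Let $U_i(\theta)$ rotate the plane $(e_i,e_{i+1})$ by an angle that rises from $0$ to $\pi$ as $\theta$ decreases through $I_i$. We use the same smooth profile for every $i$, constant near the endpoints. For numbers $a_i\in[0,1]$ chosen below, set
$$E(\theta)=a_i\big(U_i(\theta)\Lambda U_i(\theta)^\top-\Lambda\big)\quad\text{on }I_i,$$
and $E=0$ elsewhere. Then $E$ and its first three derivatives are $O(r)$. With a fixed cutoff $\chi_0$ equal to $1$ near $0$, define
$$f(w,y)=\tfrac12\langle y,\Lambda y\rangle+r^3h(w/r)+\tfrac12\chi(w/r)\,\chi_0(\|y\|^2/r^2)\,\langle y,E(\vartheta(w/r))y\rangle .$$

The last two terms have the form $r^3g(x/r)$, where the first three derivatives of $g$ are bounded by $C$. So $f$ is $C$-Hessian Lipschitz, and it is $2$-smooth for large $m$. On $\|w\|\le r/C$ it is a non-degenerate quadratic form with smallest eigenvalue $-1$ and eigenvector $\mathbf e=(0,e_1)$.

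**Choosing the $a_i$.** Let $\theta_0=m+2$ and $\theta_{t+1}=\Phi(\theta_t)$. By the definition of $V$, the sequence $x_t=(rq(\theta_t),0)$ is an exact `GD` trajectory. It stays in $\mathbb B(Cr)$ and converges to $0$. Along it, a tangent vector $(0,y)$ evolves by
$$y\mapsto(I-\eta\Lambda-\eta E(\theta_t))\,y.$$

Suppose $y=e_i$ when $\theta_t$ enters $I_i$. While $\theta_t\in I_i$, the vector stays in the plane $(e_i,e_{i+1})$.

- If $a_i=0$, its $e_i$-coordinate is positive on leaving $I_i$.
- If $a_i=1$, each step multiplies the tangent of its angle to $U_i(\theta_t)e_i$ by a factor in $(0,1-\eta r/2]$. The frame turns by at most $C\eta r^2$ per step, so for large $m$ this angle stays at most $\pi/4$. The frame ends at $-e_i$, so the $e_i$-coordinate is negative on leaving $I_i$.

By continuity, some $a_i$ makes that coordinate zero, and the vector leaves as a multiple of $e_{i+1}$. Choose every $a_i$ in this way.

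**The second point.** For some $N\le Cm^3/\eta$, the point $x_N$ lies in the quadratic region, and $DF^N(x_0)\mathbf e$ is a multiple of $(0,e_{m+1})$. Since $\lambda_{m+1}>0$, `GD` started at $x_N+\delta\,DF^N(x_0)\mathbf e$ converges to $0$ with decreasing norm, for any $\delta$.

As $\eta\le1/4$, the map $F$ is a diffeomorphism, and $F^{\pm1}$ are $e^{4\eta}$-Lipschitz. So for a suitable $\Omega=e^{Cm^3}$, the maps $F^{\pm t}$ with $t\le N$ and the Jacobian $DF^N$ are all $\Omega$-Lipschitz. Set
$$\delta=\Omega^{-3},\qquad x'=F^{-N}\big(x_N+\delta\,DF^N(x_0)\mathbf e\big).$$
Then $\|x'-x_0-\delta\mathbf e\|\le\Omega^2\delta^2\le\delta/4$. Up to time $N$, the trajectory of $x'$ stays within $2\Omega\delta\le r$ of that of $x_0$. Hence it stays in $\mathbb B(Cr)$ and converges to $0$.

The points $x_0$ and $x'$ differ by at least $3\delta/4$ along $\mathbf e$ and by at most $\delta/4$ orthogonally to $\mathbf e$. Any $1$-Lipschitz graph therefore misses one of them by at least $\delta/4\ge e^{-Cm^3}$. ∎

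# Bibliography

[ALM18] D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018. arXiv:1706.02235.

[AN67] S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.*, 1967.

[BC16] C. Bonatti and S. Crovisier. Center manifolds for partially hyperbolic sets without strong unstable connections. *J. Inst. Math. Jussieu*, 2016. arXiv:1401.2452.

[DT94] A. Debussche and R. Temam. Convergent families of approximate inertial manifolds. *J. Math. Pures Appl.*, 1994.

[EKZ13] A. Eden, V. Kalantarov, and S. Zelik. Counterexamples to the regularity of Mañé projections and global attractors. arXiv:1108.0217; journal version in *Russian Math. Surveys*, 2013.

[FLZ19] C. Fang, Z. Lin, and T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. In *COLT*, 2019.

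[GLWW19] R. Ge, Z. Li, W. Wang, and X. Wang. Stabilized SVRG: Simple variance reduction for nonconvex optimization. In *COLT*, 2019.

[JGN+17] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. In *ICML*, 2017.

[Kir34] M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 1934.

[KZ21] A. Kostianko and S. Zelik. Smooth extensions for inertial manifolds of semilinear parabolic equations, 2021. arXiv:2102.03473.

[LSJR16] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. In *COLT*, 2016.

[MB26] A.-A. Muşat and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization, 2026. arXiv:2603.02782.

[Mos61] J. Moser. A new technique for the construction of solutions of nonlinear differential equations. *Proc. Natl. Acad. Sci. USA*, 1961.

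[QMMZ26] J. Qiu, B. Ma, A. Milzarek, and J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework, 2026. arXiv:2608.03001.

[SFL87] M. Shub, A. Fathi, and R. Langevin. *Global Stability of Dynamical Systems*. Springer, 1987.

[Wan18] W. Wang. *SVRG Escapes Saddle Points*. Undergraduate thesis, Duke University, 2018.

[Wel73] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.*, 1973.
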